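# Fast Remainder Rates for Cross-Fit Estimators With and Without Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many parameters are averages of a linear functional of a function that is defined by a conditional mean restriction. Newey and Robins (2018) bounded the remainder of a doubly cross-fit doubly robust estimator when that function is a regression. Their bound has one term more than the fast rate they were seeking. We show that this term is really present with least squares first steps, and we give another first step that removes it for every functional in their class. The new theorem does not need exogeneity. For nonparametric instrumental variables it gives asymptotic linearity under the same smoothness condition as for regression, at any polynomial degree of ill-posedness. We then drop all conditions on how the regressors are related to the instruments. Root-n estimation remains possible when the smoothness of each nuisance function exceeds one quarter of its dimension, and is impossible when either falls below that level. We also find the minimax exponent below the threshold.

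Keywords: Cross-fitting, double robustness, nonparametric instrumental variables, minimal smoothness.

## 1. Introduction

Means with missing data, expected conditional covariances and weighted average derivatives are all averages of a linear functional of an unknown function $\gamma_0$. Each has a doubly robust moment function that involves a second unknown function $\alpha_0$. How well such a parameter is estimated depends on the smoothness of the two functions and on how the two first steps are built.

Newey and Robins (2018), NR below, treated the case where $\gamma_0$ is a regression. They computed the two first steps and the final average on three different subsamples, giving a doubly cross-fit doubly robust (DCDR) estimator. They obtained a fast remainder rate for the Haar basis and for the expected conditional covariance. Their general result, Theorem 8, contains an extra term, and they left open whether it is needed.

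We show that the extra term is needed for their estimator, and that it disappears when least squares is replaced by a simple recursion. The improved theorem also holds when the regressors are endogenous and $\gamma_0$ solves an instrumental variables (IV) restriction, as in Newey and Powell (2003). Regression is the special case where the regressors are their own instruments.

The same recursion works with no condition on the joint law of regressors and instruments, apart from bounded marginal densities. In particular, $\gamma_0$ need not be identified. We find the smoothness threshold for root-n estimation in this model. It is a separate condition on each nuisance function, rather than the familiar condition on the sum of their smoothness orders.

For regression, higher order influence functions give efficiency under minimal smoothness; see Robins et al. (2008), Liu et al. (2017) and Liu et al. (2026). Chang and Kuchibhotla (2026) give related corrections. These methods use U-statistics of growing order. McGrath and Mukherjee (2022) and McClean et al. (2024) develop double cross-fitting for the expected conditional covariance.

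For IV, functionals of $\gamma_0$ have been studied by Santos (2011), Ai and Chen (2012), Severini and Tripathi (2012), and Chen and Christensen (2018). The doubly robust moment function we use is in Chernozhukov et al. (2022). The closest results we know of are those of Ghassami et al. (2022) and Bennett et al. (2022, 2023). They bound the remainder by a product of two first step errors. With equal smoothness, that approach needs smoothness above one half of the dimension even for regression. We need one quarter.

Our recursion is the averaged stochastic saddle point method of Nemirovski et al. (2009), which Dai et al. (2017) applied to conditional expectations. Restarting such methods is also standard; see Applegate et al. (2023). What is new is their analysis in a norm suited to double cross-fitting, and the rates that follow.

Section 2 explains the difficulty with least squares, and Section 3 describes the estimators. Section 4 gives the fast remainder, Section 5 removes the conditions on the instruments, and Section 6 gives lower bounds. Proofs are in the Appendix.

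To state the benchmark, let $z_1,\dots,z_n$ be i.i.d. and consider an expansion

$$\sqrt n(\tilde\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(z_i)+O_p(\Delta_n).\tag{1.1}$$

Suppose that $K$ splines approximate $\gamma_0$ and $\alpha_0$ at rates $K^{-\zeta_\gamma}$ and $K^{-\zeta_\alpha}$. For splines of high enough order, each exponent is smoothness divided by dimension. Theorem 8 of NR gives $\Delta_n=\bar\Delta_n^*+\Delta_n^m+\tilde\Delta_n$, where

$$\bar\Delta_n^*=\sqrt nK^{-\zeta_\gamma-\zeta_\alpha}+K^{-\zeta_\gamma}+K^{-\zeta_\alpha}+\sqrt{K/n},$$

$$\Delta_n^m=\sqrt{d_KK/n}+K^{-\zeta_m},\qquad \tilde\Delta_n=\sqrt{d_K}\,K^{2-\zeta_\gamma}n^{-3/2}\ln K .$$

The quantities $d_K\ge1$ and $\zeta_m$ describe the functional and are defined in Assumption 3. In the examples of NR, $\Delta_n^m=O(\bar\Delta_n^*)$. The fast rate $\bar\Delta_n^*$ can be made to vanish when $\zeta_\gamma+\zeta_\alpha>1/2$, the minimal condition of Robins et al. (2009). Making $\tilde\Delta_n$ vanish as well requires $4\zeta_\gamma+3\zeta_\alpha>2$.

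## 2. Cross-Fitting and First Step Bias

Consider regression with an orthonormal basis, and let $e$ and $f$ be the errors in the two vectors of first step coefficients. The main second order term of a DCDR estimator is $f^Te$. For a random vector $X$ define

$$\|X\|_*=\|E[XX^T]\|_F^{1/2},$$

where $\|\cdot\|_F$ is the Frobenius norm. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_2$ for root mean square. Because $e$ and $f$ are independent,

$$\|f^Te\|_2^2=\operatorname{tr}\big(E[ff^T]E[ee^T]\big)\le\|f\|_*^2\|e\|_*^2.\tag{2.1}$$

An error with mean zero and variance $I/n$ has length about $\sqrt{K/n}$, but $\|e\|_*$ is only $K^{1/4}/\sqrt n$. Two such errors give $\sqrt n f^Te=O_p(\sqrt{K/n})$, as in the fast rate. A bias gets no such discount, since $\|b\|_*=\|b\|$ for constant $b$.

Inverting a sample second moment matrix creates a leverage bias that can be of order $K/n$, similar to that studied by Cattaneo, Jansson, and Ma (2019). The next result shows that this bias survives double cross-fitting.

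**Theorem 1:** *Let $x$ be uniform on $[0,1]$, let $y=\gamma_0(x)+\varepsilon$ with $\varepsilon$ an independent random sign, and let*

$$\beta_0=\int_0^1\gamma_0(x)dx,\qquad\gamma_0(x)=\sum_{j\ge0}2^{-js}\cos(2\pi2^jx),\qquad0<s<1.$$

*Let $\tilde\beta_{LS}$ be the DCDR estimator of NR, with three groups of nearly equal size and linear splines on $K$ equal intervals. If $K\to\infty$ along powers of two and $K(\ln K)^3/n\to0$, then for a constant $c>0$,*

$$\sqrt n(\tilde\beta_{LS}-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i+\{c+o_p(1)\}\frac{K^{2-s}}{n^{3/2}}+O_p\Big(K^{-s}+\sqrt{K/n}\Big).$$

This example satisfies the assumptions of NR with $\alpha_0=1$, $d_K=1$ and $\zeta_\gamma=s$. The middle term is of the order of $\tilde\Delta_n$ without its logarithm. For $s=1/4$ and $K\asymp n^{9/10}$ it diverges, although $\bar\Delta_n^*\to0$. Removing $\tilde\Delta_n$ therefore requires a different estimator.

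## 3. The Functionals and the Estimators

An observation $z$ includes an outcome $y$, regressors $x$ and instruments $w$. The vectors $x$ and $w$ may overlap or coincide. The parameter is $\beta_0=E[m(z,\gamma_0)]$, where $m(z,\gamma)$ is affine in $\gamma$.

Let $p(x)$ and $q(w)$ be $K\times1$ vectors of bounded functions, and let $v(z)$ have components $m(z,p_k)-m(z,0)$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $K$.

**Assumption 1:** *$E[y^2|w]\le C$, and there are square integrable $\gamma_0(x)$ and $\alpha_0(w)$ with*

$$E[y-\gamma_0(x)|w]=0,\qquad E[m(z,\gamma)-m(z,0)]=E[\alpha_0(w)\gamma(x)],\tag{3.1}$$

*the second equation holding for $\gamma=\gamma_0$ and for each component of $p$.*

With $w=x$ this is the setting of NR. One IV example is a weighted average derivative of a structural function. Another is the *covariance functional*, for which

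$$m(z,\gamma)=a\{y-\gamma(x)\},\qquad E[a+\alpha_0(w)|x]=0.$$

It equals the expected conditional covariance of $a$ and $y$ when $w=x$.

Assumption 1 implies, for $\gamma$ in the span of $p$ and $\alpha$ in the span of $q$,

$$E[m(z,\gamma)+\alpha(w)\{y-\gamma(x)\}]-\beta_0=-E[\{\alpha(w)-\alpha_0(w)\}\{\gamma(x)-\gamma_0(x)\}].\tag{3.2}$$

The influence function in (1.1) will be $\psi(z)=m(z,\gamma_0)-\beta_0+\alpha_0(w)\{y-\gamma_0(x)\}$.

Let $S(z)=q(w)p(x)^T$ and $S=E[S(z)]$. In terms of coefficients, the moment function is

$$\varphi(z,\delta,\rho)=m(z,0)+v(z)^T\delta+\rho^Tq(w)y-\rho^TS(z)\delta.$$

Both first steps are built from the same operation. A *pass* takes a starting value $\theta_0\in\mathbb R^{2K}$, a number $\Lambda>0$, and $M$ observations that it has not seen before. It computes

$$\theta_t=\theta_{t-1}+\frac\Lambda M\{g(z_t)-A(z_t)\theta_{t-1}\},\qquad A(z)=\begin{pmatrix}0&-S(z)^T\\S(z)&0\end{pmatrix},\tag{3.3}$$

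for $t=1,\dots,M$, and returns $M^{-1}\sum_{t=0}^{M-1}\theta_t$. A *run* consists of one or more passes. The first starts at zero, and each later pass starts at the output of the one before.

- To obtain $\hat\delta$, use $g=(0^T,\,yq^T)^T$ and keep the first $K$ coordinates of the final output.
- To obtain $\tilde\rho$, use $g=(-v^T,\,0^T)^T$ and keep the last $K$ coordinates.

The first steps are $\hat\gamma=p^T\hat\delta$ and $\tilde\alpha=q^T\tilde\rho$. No matrix is inverted.

Divide the sample into three groups $I_1,I_2,I_3$ of nearly equal size, and let $N=\lfloor n/3\rfloor$. For each $I_\ell$, compute $\hat\delta_\ell$ from at most $N$ observations in one of the other groups, and $\tilde\rho_\ell$ in the same way from the remaining group. The estimator is

$$\tilde\beta=\frac1n\sum_{\ell=1}^3\sum_{i\in I_\ell}\varphi(z_i,\hat\delta_\ell,\tilde\rho_\ell).$$

Our bounds involve a number $\nu$ such that, for every random vector $X$ independent of $z$,

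$$\|S(z)X\|_*\le\nu\|X\|_*,\qquad\|S(z)^TX\|_*\le\nu\|X\|_*.\tag{3.4}$$

Lemma A1 gives such a $\nu$ in terms of the marginal laws of $x$ and $w$ alone.

## 4. The Fast Remainder

We start with a bound that holds for any pair of first steps. Fix one group, with $\bar n$ observations, and let $\bar F$ denote the average over it.

**Lemma 2:** *Suppose that (3.4) holds and that $\hat\delta$, $\tilde\rho$ and the group are mutually independent. For any constant vectors $\delta_K,\rho_K$, let*

$$e=\hat\delta-\delta_K,\quad f=\tilde\rho-\rho_K,\quad\xi=q(w)y-S(z)\delta_K,\quad\chi=v(z)-S(z)^T\rho_K.$$

*Then $\bar F\varphi(z,\hat\delta,\tilde\rho)=\bar F\varphi(z,\delta_K,\rho_K)-f^TSe+R$, where $\|f^TSe\|_2\le\|f\|_*\|Se\|_*$ and*

$$\|R\|_2\le\|e\|_*\|E\chi\|+\|f\|_*\|E\xi\|+\frac{\|e\|_*\|\chi\|_*+\|f\|_*\|\xi\|_*+\nu\|e\|_*\|f\|_*}{\sqrt{\bar n}}.$$

In this section the finite dimensional IV problem is taken to be solvable.

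**Assumption 2:** *$\|p(x)\|^2$ and $\|q(w)\|^2$ are at most $CK$, the eigenvalues of $E[pp^T]$ and $E[qq^T]$ are at most $C$, and $S$ is nonsingular.*

Let $\tau_K=\|S^{-1}\|$, a version of the sieve measure of ill-posedness of Blundell, Chen, and Kristensen (2007). Define

$$\delta_K=S^{-1}E[qy],\quad\rho_K=(S^T)^{-1}E[v],\quad\gamma_K=p^T\delta_K,\quad\alpha_K=q^T\rho_K.$$

**Assumption 3:** *There are positive $\zeta_\gamma,\zeta_\alpha,\zeta_m$ and $d_K\ge1$ such that:*

*i) some $\gamma^\circ$ in the span of $p$ and $\alpha^\circ$ in the span of $q$ satisfy*

$$\|\gamma_0-\gamma^\circ\|_2+\tau_K\|E[\gamma_0-\gamma^\circ|w]\|_2\le CK^{-\zeta_\gamma},$$
$$\|\alpha_0-\alpha^\circ\|_2+\tau_K\|E[\alpha_0-\alpha^\circ|x]\|_2\le CK^{-\zeta_\alpha};$$

*ii) $\gamma_0$, $\gamma_K$ and $\alpha_K$ are bounded by $C$;*

*iii) $\|E[vv^T]\|\le Cd_K$ and $\|m(z,\gamma_K)-m(z,\gamma_0)\|_2\le CK^{-\zeta_m}$.*

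Part i) is the usual stability condition of sieve IV theory, imposed on both functions. Part iii) is Assumption 6 of NR.

An ill-posed example is the *convolution model*. There $w$ is uniform on $[0,1]^r$, and $x$ is $w$ plus independent noise, modulo one. The noise has Fourier coefficients $(1+4\pi^2\|j\|^2)^{-\iota}$ for an integer $\iota\ge0$. Conditional expectation in either direction is then the operator $(I-\nabla^2)^{-\iota}$.

With a tensor trigonometric basis in this model, $\tau_K\asymp K^{2\iota/r}$, and $\gamma_K,\alpha_K$ are Fourier partial sums. Parts i) and ii) hold for periodic Hölder functions of orders $s_\gamma=r\zeta_\gamma$ and $s_\alpha=r\zeta_\alpha$.

In this section each run has $L=\lceil\ln n\rceil$ passes, of lengths

$$M_j=\lfloor N(2^{-j}+L^{-1})/2\rfloor,\qquad j=L,L-1,\dots,1,$$

taken in that order. We say that (1.1) holds *in mean square* if the root mean square of its remainder is $O(\Delta_n)$.

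**Theorem 3:** *Suppose that Assumptions 1–3 hold, $40\tau_K\le\Lambda\le C\tau_K$, and $\tau_K^2K\ln(n)/n\to0$. Then (1.1) holds in mean square with*

$$\Delta_n=\frac{\sqrt n}{\tau_K}K^{-\zeta_\gamma-\zeta_\alpha}+K^{-\zeta_\gamma}+K^{-\zeta_\alpha}+K^{-\zeta_m}+\tau_K\sqrt{\frac{d_KK}n}.$$

Ill-posedness multiplies the variance term by $\tau_K$ and divides the bias term by the same factor. The product of the two terms is unchanged, and so is the smoothness needed to make both vanish.

**Corollary 4:** *i) Under the hypotheses of Theorem 8 of NR, take $w=x$, let $q=p$ be their b-splines scaled by $\sqrt K$, and let $\Lambda$ be a large enough constant. Then (1.1) holds in mean square with $\Delta_n=\bar\Delta_n^*+\Delta_n^m$.*

*ii) Suppose that Assumptions 1–3 hold, $d_K$ is bounded, $\tau_K\asymp K^b$ for some $b\ge0$, and $\zeta_\gamma+\zeta_\alpha>1/2$. Then $K\asymp n^{1/(1/2+2b+\zeta_\gamma+\zeta_\alpha)}$, with $\Lambda$ as in Theorem 3, gives $\Delta_n\to0$.*

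Part i) removes $\tilde\Delta_n$ for every functional and spline order considered by NR, under their growth condition on $K$. Part ii) carries the minimal condition for regression over to IV.

Unlike least squares, the estimator needs $\tau_K$ up to a constant factor. This can be estimated from the sample analog of $S$, computed on a fixed fraction of a first step group that is set aside for the purpose. The matrix Bernstein inequality (Tropp, 2012) bounds the error in $S$ by $O_p(\sqrt{K\ln(n)/n})=o_p(1/\tau_K)$. The proof then applies conditionally on those observations and gives (1.1).

## 5. Unrestricted Instruments

Assumptions 2 and 3 say that the two bases are well matched to the relation between $x$ and $w$. We now drop both.

Let $x\in[0,1]^{r_x}$ and $w\in[0,1]^{r_w}$. In either dimension $r$, let $\phi_1,\phi_2,\dots$ be the real orthonormal trigonometric basis of $[0,2]^r$, ordered by frequency. Using the larger cube avoids imposing periodicity.

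**Assumption 4:** *The marginal densities of $x$ and $w$ are at most $C$, and*

$$\gamma_0(x)=\sum_kk^{-\zeta_\gamma}\delta_{0k}\phi_k(x),\qquad\alpha_0(w)=\sum_kk^{-\zeta_\alpha}\rho_{0k}\phi_k(w),\qquad\|\delta_0\|,\|\rho_0\|\le C,$$

*with $\zeta_\gamma,\zeta_\alpha>0$. Also $\|m(z,0)\|_2\le C$. For every $\gamma$ with $\int\gamma^2<\infty$, the second equation of (3.1) holds and $\|m(z,\gamma)-m(z,0)\|_2^2\le C\int\gamma^2$.*

Thus $\gamma_0$ and $\alpha_0$ lie in Sobolev balls of orders $r_x\zeta_\gamma$ and $r_w\zeta_\alpha$, which contain Hölder balls of any higher order. There is no lower bound on either density, no completeness condition, and no bound on ill-posedness. The solutions $\gamma_0$ and $\alpha_0$ need not be unique, but (3.1) implies that all of them give the same $\beta_0$.

Let $\underline\zeta=\min\{\zeta_\gamma,\zeta_\alpha\}$, $J=\lfloor2\log_2n\rfloor$ and $K=2^{J+1}-1$. Take

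$$p_k(x)=k^{-\zeta_\gamma}\phi_k(x),\qquad q_k(w)=k^{-\zeta_\alpha}\phi_k(w).$$

Call the indices $2^j\le k<2^{j+1}$ block $j$.

- If $\underline\zeta>1/4$, use $S(z)=q(w)p(x)^T$ as before.
- If $\underline\zeta\le1/4$, set to zero each block $(j,l)$ of $S(z)$ with $j+l>J$, both in (3.3) and in $\varphi$. Truncation along a hyperbola is an idea of Robins et al. (2008).

Each run is a single pass of length $N$. For a large enough constant $C_0$, put

$$\nu_n=C_0\sum_{j+l\le J}2^{j(1/4-\zeta_\alpha)+l(1/4-\zeta_\gamma)}.$$

**Theorem 5:** *If $\Lambda=\sqrt N/(8\nu_n)$, then $\|\tilde\beta-\beta_0\|_2\le C\nu_n/\sqrt n$ uniformly over the laws that satisfy Assumptions 1 and 4. In particular,*

$$\|\tilde\beta-\beta_0\|_2\le\begin{cases}Cn^{-1/2},&\underline\zeta>1/4,\\ Cn^{-2\underline\zeta},&\underline\zeta<1/4\text{ and }\zeta_\gamma\ne\zeta_\alpha,\\ Cn^{-2\underline\zeta}(\ln n)^2,&\text{otherwise.}\end{cases}$$

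When $\zeta_\gamma=\zeta_\alpha$, the condition for the root-n rate is the same as for regression. In that case arbitrary endogeneity costs no smoothness.

We can also bound the remainder. Let $S_\infty$ be the infinite matrix with entries $E[q_k(w)p_{k'}(x)]$. Take $\delta_0$ and $\rho_0$ to be the solutions of smallest norm, and define $\psi$ with them. Let

$$\mathcal E_\gamma(\Lambda)=\inf_u\{\|\delta_0-S_\infty^Tu\|+\|u\|/\Lambda\},\qquad\mathcal E_\alpha(\Lambda)=\inf_u\{\|\rho_0-S_\infty u\|+\|u\|/\Lambda\}.$$

**Theorem 6:** *Suppose that Assumptions 1 and 4 hold, $\underline\zeta>1/4$, and $0<\Lambda\le\sqrt N/(8\nu_n)$. Then (1.1) holds in mean square with*

$$\Delta_n=\frac{\sqrt n}\Lambda\min\{\mathcal E_\gamma(\Lambda),\mathcal E_\alpha(\Lambda)\}+\mathcal E_\gamma(\Lambda)+\mathcal E_\alpha(\Lambda)+\frac\Lambda{\sqrt n}+n^{1/2-2\underline\zeta}.$$

*At every law, $\mathcal E_\gamma(\Lambda)$ and $\mathcal E_\alpha(\Lambda)$ decrease to zero as $\Lambda\to\infty$. Hence $\Delta_n\to0$ if $\Lambda/\sqrt n\to0$ slowly enough.*

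How slowly is enough depends on the law, so the last conclusion is not uniform. The single choice $\Lambda=\sqrt n/\ln\ln n$ works whenever either $\mathcal E_\gamma$ or $\mathcal E_\alpha$ is $O((\ln\Lambda)^{-c})$ for some $c>0$. Bennett et al. (2023) showed, in their setting, that it suffices for one of the two inverse problems to be well behaved. Here a logarithmic rate for one of them is enough.

## 6. Minimal Conditions

Neither smoothness threshold can be lowered. Consider the covariance functional with $|a|,|y|\le1$, and let the constants that define the smoothness balls be large enough. Call $\epsilon_n$ a *lower bound* if, for some $c>0$ and all large $n$, every estimator has error at least $c\epsilon_n$ with probability at least $1/4$ under some law in the model.

**Theorem 7:** *i) In the convolution model with Hölder orders satisfying $s=s_\gamma+s_\alpha<r/2$, a lower bound is $n^{-(2s+4\iota)/(r+2s+8\iota)}$. This is of larger order than $n^{-1/2}$.*

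*ii) Under Assumptions 1 and 4 with $\underline\zeta<1/4$, a lower bound is $n^{-2\underline\zeta}$.*

*iii) Suppose that in ii) the pair $(x,w)$ must also have a joint density within $1/2$ of the constant one in the $C^d$ norm, for any fixed $d$. Then $n^{-1/2}(\ln n)^{1/4-\underline\zeta}$ is a lower bound.*

For $\iota=0$, part i) is due to Robins et al. (2009). Part iii) shows that a smooth joint density does not restore the root-n rate.

The model of Section 5 includes laws where $a$ and $y$ are correlated random signs independent of $(x,w)$ and $\beta_0=E[ay]$. No estimator can therefore be faster than root-n. With Theorem 5, this shows that the minimax exponent is

$$\min\{1/2,\ 2\zeta_\gamma,\ 2\zeta_\alpha\}.$$

The bounds match up to constants, except for a logarithmic gap when $\underline\zeta=1/4$ or $\zeta_\gamma=\zeta_\alpha<1/4$.

The value $1/4$ comes from many weak instruments. With $k$ instruments, a coefficient cannot be estimated consistently when the concentration parameter is of order $\sqrt k$ (Mikusheva and Sun, 2022). That is a first stage of size $k^{1/4}/\sqrt n$. The function $\alpha_0$ can load on those instruments with size $k^{-\zeta_\alpha}$. The resulting uncertainty about $\beta_0$ is $k^{1/4-\zeta_\alpha}/\sqrt n$.

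## 7. Appendix

We first record the properties of $\|\cdot\|_*$. We have

$$\|X\|_*^2=\sup\{E[X^TQX]:Q\succeq0,\ \|Q\|_F\le1\}.$$

It follows that $\|\cdot\|_*$ satisfies the triangle inequality and is monotone in $E[XX^T]$. In particular, $\|EX\|\le\|X\|_*$, and subtracting a conditional mean does not increase the norm. Also $\|BX\|_*\le\|B\|\|X\|_*$ for a constant matrix $B$. Finally, if $E[X_tX_{t'}^T]=0$ for $t\ne t'$, then

$$\Big\|\sum_tX_t\Big\|_*^2\le\sum_t\|X_t\|_*^2.\tag{7.1}$$

**Proof of Lemma 2:** Expanding $\varphi$ gives

$$R=e^T\bar F\chi+f^T\bar F\xi-f^T\bar F\{(S(z)-S)e\}.$$

Each term is an inner product of independent vectors. By (7.1), $\|\bar F\chi\|_*\le\|E\chi\|+\|\chi\|_*/\sqrt{\bar n}$, and likewise for $\xi$. By (7.1) and (3.4), the last average has norm at most $\nu\|e\|_*/\sqrt{\bar n}$. Now apply (2.1). Q.E.D.

**Lemma A1:** *Let $\kappa_p^2=\sup_xE[\{p(x)^Tp(x_i)\}^2]$, and define $\kappa_q$ in the same way. Then $\|p^TQp\|_2\le\kappa_p\|Q\|_F$ for $Q\succeq0$. Moreover, (3.4) holds for $S(z)=qp^T$ with $\nu=(\kappa_p\kappa_q)^{1/2}$.*

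Proof: Let $V=p^TQp$, and let a prime denote an independent copy. Since $2VV'\le V^2+V'^2$,

$$\|E[Vpp^T]\|_F^2=E[VV'(p^Tp')^2]\le E[V^2(p^Tp')^2]\le\kappa_p^2E[V^2].$$

Hence $E[V^2]=\operatorname{tr}(QE[Vpp^T])\le\kappa_p\|Q\|_F\|V\|_2$, which is the first claim. For $X$ independent of $z$, let $\Theta=E[XX^T]$. By Cauchy–Schwarz,

$$E[(qp^TX)^TQ(qp^TX)]=E[(q^TQq)(p^T\Theta p)]\le\kappa_q\kappa_p\|Q\|_F\|\Theta\|_F.$$

The same argument applies to the transpose. Q.E.D.

The next result describes one pass. Let $A=E[A(z)]$.

**Lemma A2:** *Suppose that (3.4) holds, $8\nu\Lambda\le\sqrt M$, and $\theta_0$ is independent of the observations in the pass. For any constant $\theta^\dagger$, let $u_0=\theta_0-\theta^\dagger$, let $\bar u$ be the output minus $\theta^\dagger$, and put*

$$b=E[g(z)-A(z)\theta^\dagger],\quad\sigma=\|g(z)-A(z)\theta^\dagger\|_*,\quad D=\|u_0\|_*+\Lambda\|b\|+\frac{\Lambda\sigma}{\sqrt M}.$$

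*Then i) $\|\bar u\|_*\le4D$ and $\|A\bar u\|_*\le10D/\Lambda$.*

*ii) If $\theta_0$ is constant, then for $W=\sigma+8\nu D$ and any vector $\vartheta$,*

$$\|\bar u-E\bar u\|_*\le\frac{2\Lambda W}{\sqrt M},\qquad\|A(\bar u-E\bar u)\|_*\le\frac{3W}{\sqrt M},$$

$$\|E\bar u\|\le2\|u_0-A\vartheta\|+3\|\vartheta\|/\Lambda+2\Lambda\|b\|.$$

Proof: Let $\eta=\Lambda/M$, $B=I-\eta A$ and $u_t=\theta_t-\theta^\dagger$. Then

$$u_t=Bu_{t-1}+\eta b+\eta\omega_t,\qquad\omega_t=g(z_t)-A(z_t)\theta^\dagger-b-\{A(z_t)-A\}u_{t-1}.$$

The $\omega_t$ are martingale differences. Let $U=\max_{0\le t\le M}\|u_t\|_*$, which is finite when $D$ is. Applying (3.4) to the two blocks of $A(z_t)$ gives $\|\omega_t\|_*\le\sigma+2\nu U$.

The matrix $A$ is skew-symmetric, and $\|A\|=\|S\|\le\nu$ by (3.4). Hence $\|B\|^2\le1+\eta^2\nu^2$, and $\|B^t\|\le e^{1/128}\le2$ for $t\le M$. We have

$$u_t=B^tu_0+\eta\sum_{i=1}^tB^{t-i}(b+\omega_i).\tag{7.2}$$

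So (7.1) gives $U\le2D+4\nu\Lambda U/\sqrt M\le2D+U/2$. Therefore $\|\bar u\|_*\le U\le4D$, and $\|\omega_t\|_*\le W$.

Summing the recursion over $t$ gives

$$A\bar u=b+\frac{u_0-u_M}\Lambda+\frac1M\sum_{t=1}^M\omega_t.\tag{7.3}$$

The norm of the right side is at most $\|b\|+8D/\Lambda+(\sigma+8\nu D)/\sqrt M\le10D/\Lambda$. This proves i).

If $\theta_0$ is constant, (7.2) and (7.1) give $\|u_t-Eu_t\|_*\le2\Lambda W/\sqrt M$. Averaging gives the first bound in ii), and centering (7.3) gives the second. The third follows from (7.2) and the identity $M^{-1}\sum_{t<M}B^tA=(I-B^M)/\Lambda$. Q.E.D.

We always apply Lemma A2 as follows.

- In the run for $\hat\delta$, take $\theta^\dagger=(\delta_K^T,0^T)^T$. Then $\|b\|=\|E\xi\|$ and $\sigma=\|\xi\|_*$. Also $e$ is a block of $\bar u$, and $Se$ is a block of $A\bar u$.
- In the run for $\tilde\rho$, take $\theta^\dagger=(0^T,\rho_K^T)^T$. The same statements hold with $\chi$, $f$ and $-S^Tf$.

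**Proof of Theorem 1:** Take $p$ orthonormal, and let $\Pi$ be projection on the splines. Put $v=E[p]$, $\ell(x)=\|p(x)\|^2$ and $\gamma^\perp=\gamma_0-\Pi\gamma_0$. Then $p^Tv=1$, $\ell\le CK$ and $|\gamma^\perp|\le CK^{-s}$.

Fix one group. Let $\hat F,\tilde F,\bar F$ be the averages over the three subsamples, and let $\hat\Sigma,\tilde\Sigma,\bar\Sigma$ be the corresponding averages of $pp^T$. By Rudelson (1999), each of these matrices is within $O_p(\varrho)$ of $I$ in operator norm, where $\varrho=\sqrt{K\ln(K)/n}$. With probability approaching one, the first step errors of NR are

$$e=\hat\Sigma^{-1}\hat F\{p\varepsilon\}+e_1,\qquad e_1=\hat\Sigma^{-1}\hat h,\qquad f=\tilde\Sigma^{-1}\tilde h,$$

where $\hat h=\hat F\{p\gamma^\perp\}$ and $\tilde h=\tilde F\{v-p\}$. All of these vectors have length $O_p(\sqrt{K/n})$, and $\|\hat h\|=O_p(K^{-s}\sqrt{K/n})$.

Call a term negligible if it is $O_p(\sqrt K/n)$. An inner product $X^TY$ is negligible if $\|Y\|=O_p(\sqrt{K/n})$ and, given $Y$, the vector $X$ has mean zero and a variance matrix of norm $O_p(1/n)$. Apply this to the terms $e^T\bar F\chi$ and $f^T\bar F\xi$ in the proof of Lemma 2. Apply it also to the $\varepsilon$ part of $e$, conditionally on all regressors. Up to negligible terms, the group average minus $\beta_0$ is then

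$$\bar F\{\varepsilon+\gamma^\perp\}-f^T\bar\Sigma e_1.$$

Let $\hat G=I-\hat\Sigma$ and $\tilde G=I-\tilde\Sigma$. Since $e_1=\hat h+\hat Ge_1$ and $f=\tilde h+\tilde Gf$,

$$f^T\bar\Sigma e_1=f^T\bar\Sigma\hat h+\tilde h^T\bar\Sigma\hat Ge_1+(\tilde G\tilde h)^T(\hat G\hat h)+O_p(\varrho^3K^{1-s}/n).$$

The first two terms are negligible, and the last is $o_p(K^{2-s}/n^2)$.

Each of $\hat G\hat h$ and $\tilde G\tilde h$ has the form $M^{-2}\sum_{i,j}(I-p_ip_i^T)h_j$. Here $M\sim n/3$, $Eh_j=0$, $E[h_jh_j^T]\preceq CI$ and $\|h_j\|^2\le CK$. In any unit direction, the off-diagonal terms form a degenerate U-statistic with variance $O(K/n^2)$, and the diagonal terms have variance $O(K^2/n^3)$. Both are $O(1/n)$. The two vectors are independent, so each can be replaced by its mean at negligible cost.

Those means are $-M^{-1}E[\ell p\gamma^\perp]$ and $M^{-1}(E[\ell p]-v)$. It remains to show that

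$$\int(\Pi\ell-1)\,\ell\,\gamma^\perp\sim cK^{2-s}\quad\text{for some }c>0.\tag{7.4}$$

The Gram matrix of the hat functions is $(6K)^{-1}$ times the tridiagonal matrix with diagonal $(2,4,\dots,4,2)$ and off-diagonal entries one. Let $\mu=2-\sqrt3$. By reflection at the endpoints, the inverse has entries

$$\sqrt3K\sum_{k\in\mathbb Z}\big\{(-\mu)^{|i-j-2kK|}+(-\mu)^{|i+j-2kK|}\big\},\qquad0\le i,j\le K.$$

Let $H(x)=t^2-t+1/6$, where $t$ is the fractional part of $Kx$. The entries with $|i-j|\le1$ give

$$\ell(x)/K=1+c_0H(x)+O\big(\mu^{K\min(x,1-x)}\big),\qquad c_0=2\sqrt3(1+\mu).$$

The error term has $L_2$ norm $O(K^{-1/2})$. Also $\Pi H=0$, because $H$ is orthogonal to linear functions on each interval. Since $\int\gamma^\perp=0$, the left side of (7.4) is $K^2\{c_0\int H\gamma_0+O(K^{-1/2-s})\}$.

Finally, $H(x)=\sum_{k\ge1}\cos(2\pi kKx)/(\pi k)^2$. Hence $\int H\gamma_0=(2\pi^2)^{-1}K^{-s}\sum_{j\ge0}2^{-j(2+s)}$, which proves (7.4). Averaging over the three groups gives the result. Q.E.D.

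**Proof of Theorem 3:** By Lemma A1 we can take $\nu=C\sqrt K$. Assumptions 1–3 give

$$E\xi=E\chi=0,\quad E[\xi\xi^T]\preceq CI,\quad E[\chi\chi^T]\preceq Cd_KI,\quad\|\delta_K\|+\|\rho_K\|\le C\tau_K.$$

Thus $b=0$ and $\sigma\le C\bar\sigma$ in each run. Here $\bar\sigma=K^{1/4}$ for $\hat\delta$, and $\bar\sigma=d_K^{1/2}K^{1/4}$ for $\tilde\rho$.

Every pass has $M_j\ge cn/\ln n$, so Lemma A2 applies for large $n$. Also $M_j\ge cn2^{-j}$. Let $U_j$ be the $\|\cdot\|_*$ norm of the error after the pass of length $M_j$, with $U_{L+1}=\|\theta^\dagger\|$. Since $\|A^{-1}\|=\tau_K\le\Lambda/40$, the second bound in Lemma A2 i) gives

$$U_j\le\tfrac14U_{j+1}+C2^{j/2}\tau_K\bar\sigma/\sqrt n.$$

As $4^{-L}\le1/n$, iteration gives $U_2\le C\tau_K\bar\sigma/\sqrt n$. The last pass therefore has $D\le C\tau_K\bar\sigma/\sqrt n$, and Lemma A2 i) yields

$$\|e\|_*\le\frac{C\tau_KK^{1/4}}{\sqrt n},\qquad\|Se\|_*\le\frac{CK^{1/4}}{\sqrt n},\qquad\|f\|_*\le\frac{C\tau_Kd_K^{1/2}K^{1/4}}{\sqrt n}.$$

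By Lemma 2 and $\tau_K^2K\le n$, it follows that $\sqrt n\|R-f^TSe\|_2\le C\tau_K\sqrt{d_KK/n}$.

It remains to compare $\varphi(z,\delta_K,\rho_K)-\beta_0$ with $\psi(z)$. The coefficient vector of $\gamma_K-\gamma^\circ$ is $S^{-1}E[q(\gamma_0-\gamma^\circ)]$. So Assumption 3 i) gives $\|\gamma_K-\gamma_0\|_2\le CK^{-\zeta_\gamma}$. In the same way, $\|\alpha_K-\alpha_0\|_2\le CK^{-\zeta_\alpha}$. The difference to be bounded is

$$m(z,\gamma_K)-m(z,\gamma_0)+(\alpha_K-\alpha_0)(y-\gamma_0)-\alpha_K(\gamma_K-\gamma_0).$$

Its root mean square is at most $C(K^{-\zeta_m}+K^{-\zeta_\alpha}+K^{-\zeta_\gamma})$. By (3.2) and $E[q(\gamma_K-\gamma_0)]=0$, its mean has absolute value

$$|E[(\alpha^\circ-\alpha_0)(\gamma_K-\gamma_0)]|\le\|E[\alpha^\circ-\alpha_0|x]\|_2\,\|\gamma_K-\gamma_0\|_2\le C\tau_K^{-1}K^{-\zeta_\gamma-\zeta_\alpha}.$$

Summing over the observations and the three groups gives the result. Q.E.D.

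**Proof of Corollary 4:** For i), the eigenvalues of $S=E[pp^T]$ are bounded above and away from zero, so $\tau_K\asymp1$. The functions $\gamma_K$ and $\alpha_K$ are least squares projections, and they serve as $\gamma^\circ$ and $\alpha^\circ$. They are bounded, because projection on these splines is uniformly bounded in the supremum norm when the weight is bounded above and away from zero (Huang, 2003). Finally, $K\ln(K)/n\to0$ implies $K\ln(n)/n\to0$.

For ii), $\tau_K^2K/n$ is of the order of a negative power of $n$. The first and last terms of $\Delta_n$ are both of order $K^{(1/2-\zeta_\gamma-\zeta_\alpha)/2}$. Q.E.D.

**Proof of Theorem 5:** The $\phi_k$ are uniformly bounded. The density bounds give $E[(\sum_kc_k\phi_k)^2]\le C\sum_kc_k^2$ for both $x$ and $w$. In the notation of Lemma A1, block $l$ of $p$ therefore has $\kappa^{1/2}\le C2^{l(1/4-\zeta_\gamma)}$, and similarly for $q$.

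Apply that lemma to each retained block of $S(z)$ and sum. This shows that (3.4) holds with $\nu=\nu_n$. When $\underline\zeta>1/4$ we use the fact that the sum over all blocks is bounded. Also

$$E[vv^T]\preceq C\operatorname{diag}(k^{-2\zeta_\gamma}),\qquad E[y^2qq^T]\preceq C\operatorname{diag}(k^{-2\zeta_\alpha}),$$

so $\|v\|_*+\|qy\|_*\le C\nu_n$.

Pad finite vectors and matrices with zeros. By Cauchy–Schwarz, block $(j,l)$ of $S_\infty$ has norm at most $C2^{-j\zeta_\alpha-l\zeta_\gamma}$. Every pair with $j+l>J$ dominates, coordinatewise, a pair with $j+l=J$. Hence

$$\epsilon:=\|S_\infty-S\|\le C\sum_{j+l>J}2^{-j\zeta_\alpha-l\zeta_\gamma}\le C\sum_{j+l=J}2^{-j\zeta_\alpha-l\zeta_\gamma}\le C\nu_n/\sqrt n.$$

Now let $\delta_K$ and $\rho_K$ be the first $K$ coordinates of $\delta_0$ and $\rho_0$. By (3.1), $E\xi$ and $E\chi$ are the first $K$ coordinates of $(S_\infty-S)\delta_0$ and $(S_\infty-S)^T\rho_0$. Therefore

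$$\|E\xi\|+\|E\chi\|\le C\epsilon,\qquad\|\xi\|_*+\|\chi\|_*\le C\nu_n.$$

For any $\Lambda\le\sqrt N/(8\nu_n)$, both runs have $D\le C$. Lemma A2 i) gives

$$\|e\|_*+\|f\|_*\le C,\qquad\|Se\|_*+\|S^Tf\|_*\le C/\Lambda.\tag{7.5}$$

For the stated $\Lambda$, Lemma 2 then gives $\|R-f^TSe\|_2\le C\nu_n/\sqrt n$.

The variable $\varphi(z,\delta_K,\rho_K)=m(z,0)+v^T\delta_K+\rho_K^T\xi$ has root mean square at most $C\nu_n$. Since $\beta_0=E[m(z,0)]+\rho_0^TS_\infty\delta_0$ and $S(\delta_0-\delta_K)=0$,

$$E[\varphi(z,\delta_K,\rho_K)]-\beta_0=\rho_K^TE\xi-\rho_0^T(S_\infty-S)(\delta_0-\delta_K)=O(\epsilon).\tag{7.6}$$

This proves the first claim.

For the three cases, note that $\sum_{j+l=i}2^{-j\zeta_\alpha-l\zeta_\gamma}$ is at most $(i+1)2^{-i\underline\zeta}$, and at most $C2^{-i\underline\zeta}$ when $\zeta_\gamma\ne\zeta_\alpha$. Multiply by $2^{i/4}$ and sum over $i\le J$. Q.E.D.

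**Proof of Theorem 6:** We continue with the notation of the last proof. Now $\nu_n\le C$, and $S$ is the leading $K\times K$ corner of $S_\infty$. So $\epsilon\le CK^{-\underline\zeta}\le Cn^{-2\underline\zeta}$. In particular, $\epsilon\le C/\sqrt n\le C/\Lambda$.

Apply Lemma A2 ii) to the run for $\hat\delta$. For any square summable $u$, let $\vartheta$ have first block zero and second block the first $K$ coordinates of $u$. Then

$$\|u_0-A\vartheta\|=\|\delta_K-S^Tu\|\le\|\delta_0-S_\infty^Tu\|+\epsilon\|u\|.$$

Since $W\le C$, we obtain

$$\|Ee\|\le C\{\mathcal E_\gamma(\Lambda)+\Lambda\epsilon\},\qquad\|e-Ee\|_*\le\frac{C\Lambda}{\sqrt n},\qquad\|S(e-Ee)\|_*\le\frac C{\sqrt n}.$$

The same bounds hold for $f$, with $\mathcal E_\alpha$ and $S^T$. By Lemma 2 and (7.5),

$$\sqrt n\|R\|_2\le C(\|e\|_*+\|f\|_*)\le C\Delta_n.$$

Next write

$$f^TSe=f^TS(e-Ee)+\{S^T(f-Ef)\}^TEe+(Ef)^TS\,Ee.$$

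By (2.1), the first two terms have root mean square at most $C\Delta_n/\sqrt n$. By (7.5), the third is at most $C\Lambda^{-1}\min\{\|Ee\|,\|Ef\|\}\le C\Delta_n/\sqrt n$ in absolute value.

Apply Lemma A1 to each block, with $Q$ of rank one. It shows that $\gamma_0$ and $\alpha_0$ have bounded fourth moments, and that their truncation errors have $L_4$ norm at most $CK^{1/4-\underline\zeta}$. Hence $\varphi(z,\delta_K,\rho_K)-\beta_0-\psi(z)$ has root mean square $O(n^{1/2-2\underline\zeta})$. By (7.6), its mean is $O(n^{-2\underline\zeta})$. This proves the expansion.

A vector in the null space of $S_\infty$ represents a function of $x$ with conditional mean zero given $w$. The solution $\delta_0$ of smallest norm is therefore orthogonal to that null space, and so lies in the closure of the range of $S_\infty^T$. Thus $\mathcal E_\gamma(\Lambda)\to0$. The argument for $\mathcal E_\alpha$ is the same. Q.E.D.

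The lower bounds use a mixture inequality of the kind developed by Robins et al. (2009).

**Lemma A3:** *Partition the sample space into $k$ cells, each of probability $1/k$ under a law $P_0$. Let $G$ and $H$ be bounded by one, and let $G$, $H$ and $GH$ have mean zero on each cell. For signs $\lambda_1,\dots,\lambda_k$, let $P_\lambda^\pm$ have density $1+\lambda_j(\epsilon_1G\pm\epsilon_2H)$ on cell $j$, relative to $P_0$. Suppose that $0\le\epsilon_1,\epsilon_2\le1/4$ and $n(\epsilon_1^2+\epsilon_2^2)\le k$. Then the uniform mixtures over $\lambda$ of $(P_\lambda^+)^n$ and $(P_\lambda^-)^n$ are within total variation distance $Cn\epsilon_1\epsilon_2/\sqrt k$.*

Proof: The cell labels have the same law under both mixtures, and the cells are independent given the labels. Let $\epsilon^2=\epsilon_1^2+\epsilon_2^2$. In a cell with $M$ observations, the two densities are

$$\pi_\pm=\tfrac12\prod_{i=1}^M\{1+(\epsilon_1G_i\pm\epsilon_2H_i)\}+\tfrac12\prod_{i=1}^M\{1-(\epsilon_1G_i\pm\epsilon_2H_i)\}.$$

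The arithmetic-geometric mean inequality gives $\pi_\pm\ge e^{-CM\epsilon^2}$.

On expanding the products, $\pi_+-\pi_-$ is twice the sum of the terms that have an odd number of $G$ factors and an odd number of $H$ factors. Distinct terms are orthogonal, so

$$E_0[(\pi_+-\pi_-)^2]\le4M(M-1)\epsilon_1^2\epsilon_2^2(1+\epsilon^2)^M.$$

The squared Hellinger distance in the cell is thus at most $CM(M-1)\epsilon_1^2\epsilon_2^2e^{CM\epsilon^2}$. As $M$ is binomial$(n,1/k)$ and $n\epsilon^2\le k$, the mean of this bound is at most $C(n/k)^2\epsilon_1^2\epsilon_2^2$.

Squared Hellinger distance is subadditive over independent cells, and it bounds squared total variation. The result follows by Jensen's inequality. Q.E.D.

**Proof of Theorem 7:** Divide the unit cube of the relevant dimension into $k$ cubes of side $h$. Fix a nonzero smooth function with integral zero, bounded by one and supported inside the unit cube. Let $u_j$ be its copy rescaled to cube $j$, and let $u=\sum_j\lambda_ju_j$. The Hölder and Sobolev norms of $u$ of any order $t$ are $O(h^{-t})$. Also $\int u^2$ is a constant that does not depend on $h$ or $\lambda$.

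In each construction, $\beta_0$ takes one value under all $P_\lambda^+$ and the opposite value under all $P_\lambda^-$. If the mixtures are within total variation $1/2$, then $|\beta_0|$ is a lower bound.

For i), let $(x,w)$ follow the convolution model under $P_0$. Let $(a,y)$ be independent of $(x,w)$ and uniform on $\{(\pm1,0),(0,\pm1)\}$. Assign an observation to the cube that contains $x$ if $a\ne0$, and to the cube that contains $w$ otherwise. The densities

$$1+\epsilon_1a\,u(x)\pm\epsilon_2y\,u(w),\qquad\epsilon_1=h^{s_\alpha+2\iota},\quad\epsilon_2=h^{s_\gamma+2\iota},$$

have the form in Lemma A3, and they leave the law of $(x,w)$ unchanged.

Let $\mathcal L=(I-\nabla^2)^\iota$. The solutions are $\gamma_0=\pm\epsilon_2\mathcal Lu/2$ and $\alpha_0=-\epsilon_1\mathcal Lu/2$, which lie in the Hölder balls. Also

$$\beta_0=\mp\tfrac14\epsilon_1\epsilon_2\int u\,\mathcal Lu.$$

Because $\mathcal L$ is a differential operator, this does not depend on $\lambda$, and $|\beta_0|\asymp h^{s+2\iota}$. Take $h$ to be a small multiple of $n^{-2/(r+2s+8\iota)}$. Since $s<r/2$, we have $nh^{r+4\iota}\to0$, so Lemma A3 applies. It gives distance at most $Cnh^{s+4\iota+r/2}\le1/2$.

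For ii) and iii), the problem is symmetric under exchanging $(a,x,-\alpha_0)$ with $(y,w,\gamma_0)$. We may therefore suppose that $\underline\zeta=\zeta_\alpha$. Fix a nonzero smooth function $\phi(x)$ with integral zero, bounded by one and supported inside the cube. For $k\le n^2$, let $\epsilon=ck^{1/4}/\sqrt n$ with $c$ small.

Under $P_0$, let $x$, $w$ and a random sign $y$ be independent and uniform, and set

$$a=\epsilon k^{-\zeta_\alpha}\Big(\int u^2\Big)\phi(x).$$

Assign observations to cells according to $w$, and use the densities

$$1+\epsilon\,\phi(x)u(w)\pm\epsilon\,y\,u(w).$$

Both $x$ and $w$ remain uniform. Moreover,

$$E[y|w]=\pm\epsilon u(w),\qquad E[\phi(x)|w]=\epsilon u(w)\int\phi^2,\qquad E[u(w)|x]=\epsilon\phi(x)\int u^2.$$

So Assumptions 1 and 4 hold with $\gamma_0=\pm\phi/\int\phi^2$ and $\alpha_0=-k^{-\zeta_\alpha}u$. Since $E[ay]=0$,

$$\beta_0=\mp\epsilon k^{-\zeta_\alpha}\int u^2,\qquad|\beta_0|\asymp k^{1/4-\zeta_\alpha}/\sqrt n.$$

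Lemma A3 gives distance at most $Cc^2\le1/2$. Taking $k\asymp n^2$ proves ii). Taking $k\asymp\ln n$ proves iii), because the joint density $1+\epsilon\phi(x)u(w)$ then converges to one in every $C^d$ norm. Q.E.D.
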